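# BINARY CODES AND SAME-LENGTH MISMATCHED FILTERS WITH SIDELOBES BELOW THE SQUARE-ROOT LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The joint design of a binary phase code and a real mismatched filter of the same length $n$ is considered, at zero Doppler shift. It is proved that, for all sufficiently large $n$, every output sidelobe can be held below

$$n^{-1/2-1/(300\log\log n)}$$

times the peak, with a loss in signal-to-noise ratio that tends to 0 dB. The code is obtained by quantizing a sum of chirps to one bit. The dither hops in frequency according to the squares modulo a product of small primes, which drives almost all of the quantization error into a very small set of frequencies. The filter rejects that set. The result is asymptotic, and no claim is made that the rate is optimal.

## 1. INTRODUCTION

A transmitter of limited peak power sends a long coded pulse, which the receiver compresses by correlation. The matched filter gives the largest signal-to-noise ratio, but a weak target may be lost behind the sidelobes of a strong one. Fortmann and Athans [1], following McAulay and Johnson [2], therefore sought the best filter of the same duration as the pulse whose sidelobes stay below a fraction $\varepsilon$ of the peak. They characterized it by duality, assuming the constraints to be feasible. This leaves open how small $\varepsilon$ can be made, and at what cost, when the signal may also be chosen.

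For a binary code of $n$ chips the reference level is $\varepsilon=n^{-1/2}$, the size of an average of $n$ unrelated signs. It is shown here that this level can be lowered by a factor $\exp(c\log n/\log\log n)$ at asymptotically no cost. The factor exceeds $\exp((\log n)^{\beta})$ for every fixed $\beta<1$, although it falls short of a fixed power of $n$.

Much of the previous work on mismatched filters is numerical or uses filters longer than the code [3–5]. A long filter can approximate the inverse of any code without spectral zeros, but that device is not available here. The asymptotic theory has dealt mainly with matched filters. For a random code the peak sidelobe ratio is asymptotic to $(2\log n/n)^{1/2}$ [6]. Kasugai [7] recently obtained $O(n^{-1/2})$ for suitable codes, which is the best order the author knows in the literature for any filter of the code's length. A preprint of OpenAI [8] proves that the relative sidelobe energy of the matched filter can tend to zero, without giving a rate.

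Several ideas are borrowed. The analog signal of Section 3 is a variant of the construction in [8]. The auxiliary polynomial, the assignment of disjoint bands to its chirped harmonics, the use of directions orthogonal to one harmonic, and the second-moment argument are taken or adapted from there. The arithmetic fact used in Section 4 is the one by which Green and Ruzsa [9] construct small sets containing a progression of every difference. Dithered quantization [10] and random rounding of chirps [11] are classical. The new steps are the use of the Green–Ruzsa set to confine quantization error, and a joint perturbation of code and filter which converts small sidelobe energy into uniformly small sidelobes.

The problem and the main theorem are stated in Section 2. Section 3 constructs an analog signal and its filter, and Section 4 quantizes the signal. Section 5 passes from sidelobe energy to peak sidelobes and completes the proof. The continuous-time detection and estimation problems of [1] are treated in Section 6.

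## 2. Receiver model and statement of the result

Let $e(x)=\exp(2\pi ix)$ and $\mathbb T=\mathbb R/\mathbb Z$. For finitely supported sequences define

$$\hat x(\theta)=\sum_t x_te(-t\theta),\qquad (x\star u)_\ell=\sum_t x_{t+\ell}\,\overline{u_t}. \tag{2-1}$$

The transform of $x\star u$ is $\hat x\,\overline{\hat u}$. The symbol $\|\cdot\|$ denotes the norm of $\ell^2$ or $L^2$, and $\mathbf 1_0$ is the unit impulse.

A *code* of length $n$ has $s_t=\pm1$ for $0\le t<n$ and $s_t=0$ elsewhere. A *filter* of length $n$ is a real sequence $u$ vanishing outside the same interval. The output is $\psi=s\star u$. In white noise the output signal-to-noise ratio, relative to that of the matched filter, is the *efficiency*

$$\Gamma=\frac{\psi_0^2}{n\|u\|^2}\le1. \tag{2-2}$$

**Theorem 2.1.** For every $\alpha\in(0,1)$ and every $n\ge n_0(\alpha)$ there exist a code and a filter, both of length $n$, such that $\psi_0>0$, $\Gamma\ge1-\alpha$, and

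$$\max_{\ell\ne0}|\psi_\ell|\le n^{-1/2-1/(300\log\log n)}\,\psi_0. \tag{2-3}$$

Since the exponent does not depend on $\alpha$, one may let $\alpha$ tend slowly to zero with $n$. Summing the squares in (2-3) also bounds the relative sidelobe energy by $2n^{-1/(150\log\log n)}$.

Besides the prime number theorem and the modulus of a quadratic Gauss sum, three standard inequalities will be used.

* *Kusmin–Landau* [12, Theorem 2.1]. If $\Phi'$ is continuous and monotone on an interval and stays at distance at least $\mu>0$ from $\mathbb Z$, then the sum of $e(\Phi(t))$ over the integers of the interval is $O(1/\mu)$.
* *Hypercontractivity* [13, Theorem 9.21]. A real polynomial $Y$ of degree at most two in independent fair signs satisfies $(E|Y|^p)^{1/p}\le p\,(EY^2)^{1/2}$ for $p\ge2$.
* *Bernstein.* A sum of independent centered variables, each bounded by $H$ and with total variance $v^2$, is $O((v+H)\log n)$ with probability at least $1-n^{-2}$.

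## 3. Chirp plans and the analog signal

A *segment* consists of a duration $\lambda>0$, a rate $\kappa>0$, and a finite sum

$$g(t,y)=\sum_j c_j\,e(\xi_jt+k_jy),\qquad t\in\mathbb Z,\ y\in\mathbb T, \tag{3-1}$$

which is real and satisfies $|g|\le1$. Here $c_j\ne0$, $\xi_j$ is rational, and $k_j$ is a nonzero integer. Put $\kappa_j=k_j\kappa$, and require $|\kappa_j|\lambda\le\frac12$. The *band* and the *level* of the $j$-th term are

$$B_j=\xi_j+\kappa_j[0,\lambda]\subset\mathbb T,\qquad h_j=|c_j|^2/|\kappa_j|. \tag{3-2}$$

A *plan* is a finite list of segments in which every level is at least 1 and the bands of all the terms cover $\mathbb T$ with disjoint interiors. Its duration $D$ is the sum of the durations of its segments.

For example, the single segment

$$g=\cos2\pi y,\qquad\kappa=\tfrac14,\qquad\lambda=2 \tag{3-3}$$

is a plan. A plan of duration $D$ will yield efficiency at least $1/D-o(1)$, so (3-3) already suffices for a loss of 3 dB. The next lemma serves only to remove this loss.

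**Lemma 3.1.** For every $\zeta\in(0,\frac1{10})$ there is a plan of duration at most $1+14\zeta$.

*Proof.* *Step 1: an almost binary polynomial* [8]. Put $f_0=0$ and

$$f_i=f_{i-1}+\tfrac12(1-f_{i-1}^2)\cos2\pi x_i ,$$

where each $x_i\in\mathbb T$ is a new variable. Then $|f_i|\le1$. The mean squares $\mu_i$ satisfy $\mu_i\ge\mu_{i-1}+(1-\mu_{i-1})^2/8$, so they tend to 1. For a suitable $r$, the even function $f=f_r$ therefore has the form

$$f(x)=\sum_{a\in\Lambda}\gamma_a\,[e(a\cdot x)+e(-a\cdot x)],\qquad 1-\zeta\le2\sum_a\gamma_a^2\le1, \tag{3-4}$$

with real $\gamma_a\ne0$. By the recursion, each $a\in\Lambda\subset\mathbb Z^r$ may be taken to have last nonzero coordinate 1. In particular, the vectors of $\Lambda$ are pairwise nonparallel.

*Step 2: a region for each harmonic.* The aim is to find finite unions of open intervals $E_a\subset(0,1)$ and a random point $X\in\mathbb T^r$ with two properties. The sets $\pm E_a$ are to be pairwise disjoint in $\mathbb T$, and

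$$a\cdot X\in E_a\ \text{ almost surely, with density at most }(1+3\zeta)/\gamma_a^2 . \tag{3-5}$$

Cut $(0,\frac12)$ into $P$ equal open cells and label them independently. Each label $a$ or $-a$ has probability $\gamma_a^2$, and the remaining probability goes to the label 0. Give the mirror image of each cell the opposite label. Let $E_a$ be the union of the cells labelled $a$, and put $W_a=\gamma_a^{-2}\mathbf 1_{E_a}$. Then $W_a(y)$ has expectation 1 for almost every $y$, and $\int W_a$ has variance $O(1/P)$.

For $b\in\Lambda$, let $Y_b(y)$ be the average of $\prod_{a\ne b}W_a(a\cdot x)$ over the fibre $\{x:b\cdot x=y\}$. Choose $y$ uniformly, and then choose $x,x'$ independently and uniformly in its fibre. For $a\ne b$, the point $a\cdot x$ is uniform given $y$, because $a$ is not parallel to $b$. Consequently the sum and the difference of any two of the points $a\cdot x$, $a\cdot x'$ $(a\ne b)$ are uniform on $\mathbb T$.

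With probability $1-O(1/P)$ these points therefore lie in different mirror pairs of cells, and their labels are independent. Hence $\int Y_b$ and $\int Y_b^2$ both have expectation $1+O(1/P)$. It follows that some labelling satisfies, for all $b$,

$$\int(Y_b-1)^2=O(1/P),\qquad \int W_b=1+O(P^{-1/2}).$$

The function $W(x)=\prod_aW_a(a\cdot x)$ is bounded independently of $P$, and $\int W=\int W_bY_b\to1$. Delete the points $x$ at which $Y_b(b\cdot x)>1+\zeta$ for some $b$. They have measure $O(1/P)$, so for large $P$ the remaining mass of $W$ is at least $1-\zeta$. Let $X$ have density proportional to $W$ on the remaining set. Since $(1+\zeta)/(1-\zeta)\le1+3\zeta$, this gives (3-5).

*Step 3: equalizing the levels.* Choose $v\in\mathbb Z^r$ and $z_a\in\mathbb Z^r$ such that, for all $a,b\in\Lambda$,

$$a\cdot v\ne0,\qquad a\cdot z_a=0,\qquad b\cdot z_a\ne0\quad(b\ne a).$$

For every large integer $R$ there are distinct primes $p_a$, exceeding 2 and all the numbers $|b\cdot z_a|$, with

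$$1+4\zeta\le\frac{p_a\gamma_a^2}{R\,|a\cdot v|}\le1+5\zeta. \tag{3-6}$$

Put $\Pi=\prod p_a$ and $\kappa=R/\Pi$. For $x\in\mathbb Q^r$ define

$$g_x(t,y)=f\Big(t^2\sum_a z_a/p_a+tx+yv\Big). \tag{3-7}$$

The harmonic $b$ acquires the factor $\prod_{a\ne b}e((b\cdot z_a)t^2/p_a)$. By the Gauss sum formula, this is a sum of $\Pi/p_b$ exponentials whose frequencies are the multiples of $p_b/\Pi$ and whose coefficients have modulus $(p_b/\Pi)^{1/2}$. Thus $b$ contributes terms with

$$\xi\in b\cdot x+(p_b/\Pi)\mathbb Z,\qquad k=b\cdot v,\qquad |c|^2=\gamma_b^2p_b/\Pi,$$

and $-b$ contributes their conjugates. Their level is the ratio in (3-6), which exceeds 1.

*Step 4: placing the bands.* Take independent copies $X_1,\dots,X_J$ of $X$, and form the closed arcs

$$I_{i,b}=b\cdot X_i+(b\cdot v)[0,R/J].$$

Call $i$ *good* if, for every $b$, the arc $I_{i,b}$ lies in $E_b$ and its left endpoint belongs to fewer than $p_b$ of the other arcs $I_{i',b}$.

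Given $X_i$, the number of such other arcs is binomial. By (3-5) and (3-6) its mean is at most $p_b(1+3\zeta)/(1+4\zeta)$. By Chebyshev's inequality it reaches $p_b$ with probability at most $2/(\zeta^2p_b)$. Fix $R$ so large that these bounds sum to at most $\zeta/2$. Since the $E_b$ are open, $J$ can then be fixed so large that the containment condition fails with probability at most $\zeta/2$. Some outcome therefore has at least $(1-\zeta)J$ good indices. Discard the others.

For each $b$, colour the remaining arcs greedily from left to right. An earlier arc meeting the current one contains its left endpoint, so $p_b$ colours suffice to make arcs of equal colour disjoint. Denote the colours by $\rho_{i,b}\in\mathbb Z/p_b\mathbb Z$. A small perturbation makes the $X_i$ rational while preserving this disjointness and the containments.

Regard each $I_{i,b}$ as an interval in $(0,1)$ and each $X_i$ as a point of $\mathbb Q^r$. Use the segment (3-7) with

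$$\lambda=1/J,\qquad x=(X_i+m_i)/\Pi,\qquad m_i\in\mathbb Z^r.$$

The bands of $b$ in this segment are the intervals $(I_{i,b}+\rho)/\Pi$, where $0\le\rho<\Pi$ and $\rho$ runs through one residue class modulo $p_b$. The choice of $m_i$ shifts this class by $b\cdot m_i$. Each $b$ has a coordinate equal to 1, so by the Chinese remainder theorem $m_i$ can be chosen to make the class equal to $\rho_{i,b}$ for every $b$.

All the bands are now disjoint. Indeed, multiplication by $\Pi$ maps the bands of $\pm b$ into $\pm E_b$, which separates different harmonics. Two bands of the same harmonic could meet only if their arcs met and had the same colour. By (3-4) and (3-6), the total length of the bands is at least

$$(1-\zeta)\sum_b\frac{2R|b\cdot v|}{p_b}\ge\frac{(1-\zeta)^2}{1+5\zeta}\ge1-7\zeta .$$

The uncovered set is symmetric and consists of finitely many arcs with rational endpoints. For each uncovered piece $[\xi,\xi+\beta]$ of $[0,\frac12]$, add the segment

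$$g=\cos2\pi(\xi t+y),\qquad\kappa=\tfrac14,\qquad\lambda=4\beta.$$

It has level 1 and covers that piece and its mirror image. The added duration is at most $14\zeta$. Q.E.D.

Fix a plan from now on. Implied constants may depend on it. Let $n$ be large and let $n/(2D)\le\nu\le n/D$. Lay the segments end to end on an interval $I$ of integers, giving each one $\lfloor\lambda\nu\rfloor$ positions. Thus $D\nu-O(1)\le|I|\le D\nu$.

With $t$ counted from the start of the relevant segment, define

$$A_t=g\Big(t,\frac{\kappa t^2}{2\nu}\Big),\qquad \varphi_j(t)=e\Big(\xi_jt+\frac{\kappa_jt^2}{2\nu}\Big). \tag{3-8}$$

Here $j$ runs over all the terms of the plan, and $\varphi_j$ vanishes outside its own segment. The analog signal and its filter are

$$A=\sum_jc_j\varphi_j,\qquad V=\sum_j\frac{c_j}{h_j}\,\varphi_j. \tag{3-9}$$

One has $|A_t|\le1$. The sequence $V$ is bounded, and it is real because the terms occur in conjugate pairs.

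**Lemma 3.2.** The pair (3-9) satisfies

$$\big\|\hat A\,\overline{\hat V}/\nu-1\big\|=O(\nu^{-1/8}),\qquad \|V\|^2\le(1+o(1))\nu,\qquad \sup|\hat V|=O(\sqrt{\nu\log\nu}).$$

*Proof.* For $0\le\ell<\lfloor\lambda\nu\rfloor$,

$$\frac{(\varphi_j\star\varphi_j)_\ell}{\nu}=e\Big(\xi_j\ell+\frac{\kappa_j\ell^2}{2\nu}\Big)\frac1\nu\sum_{0\le t<\lfloor\lambda\nu\rfloor-\ell}e(\kappa_j\ell t/\nu). \tag{3-10}$$

Compare this with

$$e(\xi_j\ell)\int_0^\lambda e(\kappa_j\ell\tau)\,d\tau=\frac1{|\kappa_j|}\int_{B_j}e(\ell\theta)\,d\theta .$$

Since $|\kappa_j|\lambda\le\frac12$, the geometric sum formula shows that both quantities are $O(1/\ell)$ for all $\ell\ge1$. The Riemann sum in (3-10) has error $O((1+\ell)/\nu)$, and removing the quadratic phase costs $O(\ell^2/\nu)\cdot O(1/\ell)$. The difference is thus $O(\min\{(1+\ell)/\nu,\,1/\ell\})$. Negative lags are conjugates, so Parseval's identity gives

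$$\big\|\,|\kappa_j|\,|\hat\varphi_j|^2/\nu-\mathbf 1_{B_j}\big\|=O(\nu^{-1/4}). \tag{3-11}$$

Distinct bands meet in measure zero, so (3-11) implies $\|\hat\varphi_i\hat\varphi_j/\nu\|^2=O(\nu^{-1/4})$ for $i\ne j$. The diagonal part of $\hat A\,\overline{\hat V}$ is $\sum|\kappa_j||\hat\varphi_j|^2$, and the bands cover $\mathbb T$. This proves the first estimate.

In the same way $\|V\|^2/\nu\to\sum|B_j|/h_j\le1$. Finally, summing the absolute values of the autocorrelations gives $|\hat\varphi_j|^2=O(\nu\log\nu)$. Q.E.D.

## 4. Quantization with a quadratic-residue dither

Let $N$ be the product of the first $\omega$ odd primes, where $\omega$ is as large as possible subject to $N\le n^{1/5}$. Put $M=\lfloor2^{\omega/4}\rfloor$. By the prime number theorem,

$$\log M=\Big(\frac{\log2}{20}+o(1)\Big)\frac{\log n}{\log\log n}. \tag{4-1}$$

Thus $M=n^{o(1)}$, and $M$ exceeds every fixed power of $\log n$. The notation $X\lesssim Y$ will mean $X\le C(\log n)^CY$ with $C$ independent of $n$.

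For $a\in[-1,1]$, let $F(a,y)=1$ if the fractional part of $y$ is less than $(1+a)/2$, and let $F(a,y)=-1$ otherwise. In each segment define

$$S_t=F\Big(A_t,\ \frac{d(t)^2\,t}{N}+y_0\Big),\qquad d(t)=\Big\lfloor\frac{N\kappa t}{\nu}\Big\rfloor, \tag{4-2}$$

and put $S_t=0$ outside $I$. While the basic chirp passes the frequency $d/N$, the dither runs at the frequency $d^2/N$.

**Theorem 4.1.** There exist a phase $y_0$ and a symmetric set $K\subset\mathbb T$, which is a finite union of arcs of length at least $1/N$, such that

$$|K|\lesssim\frac1M,\qquad \int_{\mathbb T\setminus K}|\hat S-\hat A|^2=O(n/M). \tag{4-3}$$

*Proof.* The Fourier series of $F$ in $y$ is

$$F(a,y)=a+\sum_{m\ne0}F_m(a)e(my),\qquad F_m(a)=\frac{1-(-1)^m\exp(-\pi ima)}{\pi im}. \tag{4-4}$$

The essential point is that every term of the error has $m\ne0$.

For $0<|m|\le M$, form a polynomial $P_m(a)$ from $F_m(a)$ by keeping the first $10M$ terms of the exponential series. On $[-1,1]$ the remainder of that series is at most $(\pi M)^{10M}/(10M)!\le\exp(-M)$. In particular $|P_m|\le1$ there. For $t\in I$ put

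$$Z_t=\sum_{0<|m|\le M}P_m(A_t)\,e\big(m\,d(t)^2t/N+my_0\big).$$

By Parseval's identity, the mean of $|S_t-A_t-Z_t|^2$ over $y_0$ is $O(1/M)$ for every $t$. Fix $y_0$ so that

$$\|S-A-Z\|^2=O(n/M). \tag{4-5}$$

Let $Q$ be a common denominator of all the $\xi_j$, and put $C_1=10\max|k_j|$. In each segment $P_m(g(t,y))$ is a linear combination of the functions

$$e(lt/Q+ky),\qquad 0\le l<Q,\quad |k|\le C_1M.$$

The coefficients have modulus at most 1, being Fourier coefficients of a function bounded by 1. Define $K$ as the set of frequencies within $2C_1M/N$ of one of the points

$$\frac lQ+\frac{md^2+kd}{N},\qquad 0\le l<Q,\quad|k|\le C_1M,\quad0<|m|\le M,\quad d\in\mathbb Z. \tag{4-6}$$

This set is symmetric.

To bound its measure, fix $k$ and $m$. If $p\mid N$ and $p\nmid m$, completing the square shows that $md^2+kd$ takes only $(p+1)/2$ values modulo $p$. The number of its values modulo $N$ is therefore at most

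$$\tau(m)\,N2^{-\omega}\prod_{p\mid N}(1+1/p)\le\tau(m)(\omega+1)\,N/M^4,$$

where $\tau$ is the divisor function. Since $\sum_{m\le M}\tau(m)\le M(1+\log M)$, there are $\lesssim N/M^2$ distinct points (4-6). Each carries an arc of length $4C_1M/N$, so $|K|\lesssim1/M$.

Now let $\theta\notin K$. The segments split into $O(N)$ intervals on which $d(t)$ is constant. On one such interval, each of the $O(M^2)$ triples $(l,k,m)$ contributes to $\hat Z(\theta)$ a bounded multiple of $\sum e(\Phi(t))$, where

$$\Phi'(t)=\frac lQ+\frac{md^2}{N}+\frac{k\kappa t}{\nu}-\theta .$$

Here $|\kappa t/\nu-d/N|\le1/N$. Hence $\Phi'$ is monotone and stays at distance at least $C_1M/N$ from $\mathbb Z$, and each sum is $O(N/M)$ by the Kusmin–Landau inequality. It follows that

$$|\hat Z(\theta)|^2=O(N^4M^2)=O(n/M).$$

Together with (4-5), this proves (4-3). Q.E.D.

The filter is now modified so as to reject $K$.

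**Lemma 4.2.** There is a real sequence $U$, supported within distance $NM$ of $I$, such that

$$\|S\star U/\nu-\mathbf 1_0\|\lesssim M^{-1/2},\qquad\|U\|^2\le(1+o(1))\nu,\qquad\sup|\hat U|\lesssim\sqrt n, \tag{4-7}$$

and, for every finite set $J$ of integers,

$$\sum_{t\in J}U_t^2\lesssim|J|+n/M. \tag{4-8}$$

*Proof.* The $1/N$-neighbourhood of $K$ has measure at most $3|K|$. Let $\chi$ be the convolution of its indicator function with the Fejér kernel of degree $NM$. Then $\chi$ is even, $0\le\chi\le1$, and $\|\chi\|^2\le\int\chi\lesssim1/M$. The kernel has mass $O(1/M)$ outside $[-1/N,1/N]$, so $1-\chi=O(1/M)$ on $K$.

Set $\hat U=(1-\chi)\hat V$. Then

$$\frac{\hat S\,\overline{\hat U}}{\nu}-1=\Big(\frac{\hat A\,\overline{\hat V}}{\nu}-1\Big)(1-\chi)-\chi+(\hat S-\hat A)(1-\chi)\frac{\overline{\hat V}}{\nu}.$$

The first two terms have norm $\lesssim M^{-1/2}$, by Lemma 3.2 and the bound on $\chi$. For the third, use (4-3) outside $K$. On $K$, use $1-\chi=O(1/M)$ and $\|S-A\|^2\le4n$. This gives

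$$\|(\hat S-\hat A)(1-\chi)\|^2=O(n/M).$$

Since $\sup|\hat V|\lesssim\sqrt n$, the first estimate in (4-7) follows. The other two follow from $|\hat U|\le|\hat V|$. Finally, $V$ is bounded and $\|U-V\|^2=\|\chi\hat V\|^2\lesssim n/M$, which gives (4-8). Q.E.D.

The mismatch is essential for these codes. With the plan (3-3), a fixed fraction of the energy of $S$ lies in $K$. By the Schwarz inequality, the relative sidelobe energy of its matched filter then tends to infinity.

## 5. From sidelobe energy to peak sidelobes

Lemma 4.2 controls the total sidelobe energy, but this energy may be concentrated at a few lags. It will be spread out by adding small random sequences to both the code and the filter. The two sequences are correlated so that the mean of their cross-correlation cancels the existing sidelobes.

**Lemma 5.1.** Let $n^{-1/2}\le\eta\le1$ and $0<\nu=O(n)$. Let $S$ equal $\pm1$ on an interval $I\subset[0,n)$ and vanish elsewhere, with $n-|I|=O(\eta^2n)$. Let $U$ be a filter of length $n$, and write $S\star U=\nu(\mathbf 1_0+q)$. Suppose that

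(a) $\|q\|\lesssim\eta^5$, and $q_\ell=0$ for $|\ell|>(1-\eta^2)n$;

(b) $\sup|\hat U|\lesssim\sqrt n$;

(c) $\sum_{t\in J}U_t^2\lesssim|J|+\eta^2n$ for every finite set $J$.

Then there exist a code $s$ and a filter $u$ of length $n$ with

$$\max_\ell|(s\star u-\nu\mathbf 1_0)_\ell|\lesssim\eta\sqrt n,\qquad\|u-U\|\lesssim\eta\sqrt n. \tag{5-1}$$

*Proof.* Put $r_\ell=\nu q_\ell/(n-|\ell|)$ for $|\ell|<n$, and $r_\ell=0$ otherwise. By (a), $\|r\|\lesssim\eta^3$. Let $\sigma_0,\dots,\sigma_{n-1}$ be independent fair signs, and define

$$\Delta_t=-\frac1\eta\sum_{t'=0}^{n-1}r_{t-t'}\,\sigma_{t'},\qquad0\le t<n. \tag{5-2}$$

Both $\sigma$ and $\Delta$ are taken to be zero outside $[0,n)$. Then

$$(S+\Delta)\star(U+\eta\sigma)-\nu\mathbf 1_0=\eta\,S\star\sigma+\Delta\star U+(\nu q+\eta\,\Delta\star\sigma). \tag{5-3}$$

Fix $|\ell|<n$, and let $J_\ell$ be the interval of the $n-|\ell|$ integers $t$ with $t,t+\ell\in[0,n)$. The three terms on the right of (5-3) will be estimated at lag $\ell$ in root mean square.

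The first term has root mean square at most $\eta\sqrt n$.

The second term is linear in $\sigma$. Its coefficients are distinct entries of $-\eta^{-1}r\star(U\mathbf 1_{J_\ell})$. Restriction to an interval increases the supremum of a transform by at most the $L^1$ norm of a Dirichlet kernel, which is $O(\log n)$. By (b), the root mean square is therefore $\lesssim\eta^{-1}\|r\|\sqrt n\lesssim\eta^2\sqrt n$.

In the third term,

$$\eta(\Delta\star\sigma)_\ell=-\sum_{t\in J_\ell}\sum_{t'=0}^{n-1}r_{t+\ell-t'}\,\sigma_t\sigma_{t'}. \tag{5-4}$$

The diagonal $t'=t$ contributes exactly $-(n-|\ell|)r_\ell=-\nu q_\ell$, which cancels $\nu q_\ell$. The remaining part has mean square at most $2n\|r\|^2\lesssim\eta^6n$.

In addition, each $\Delta_t$ has root mean square at most $\|r\|/\eta\lesssim\eta^2$. All these quantities are polynomials of degree at most two in $\sigma$. By hypercontractivity with $p=3\log n$ and Markov's inequality, each is at most $O(\log n)$ times its root mean square, except with probability $n^{-3}$. There are $O(n)$ of them, so $\sigma$ can be fixed such that

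$$\rho:=\max_t|\Delta_t|\lesssim\eta^2,\qquad\max_\ell\big|\big((S+\Delta)\star(U+\eta\sigma)-\nu\mathbf 1_0\big)_\ell\big|\lesssim\eta\sqrt n. \tag{5-5}$$

Put $u=(1+\rho)(U+\eta\sigma)$. By (b), $\|U\|\lesssim\sqrt n$, so the second bound in (5-1) holds. Moreover $u$ satisfies (c), and in particular $\max|u_t|\lesssim\eta\sqrt n$.

Finally, choose independent signs $s_t$, $0\le t<n$, with means $(S_t+\Delta_t)/(1+\rho)$. The expectation of $s\star u$ is $(S+\Delta)\star(U+\eta\sigma)$. The variance of $s_t$ is at most $4\rho$ for $t\in I$, and at most 1 at the other $O(\eta^2n)$ positions. Hence the variance of $(s\star u)_\ell$ is at most

$$4\rho\|u\|^2+\sum_{t:\ t+\ell\in[0,n)\setminus I}u_t^2\lesssim\eta^2n .$$

By Bernstein's inequality, some choice of $s$ keeps all $2n-1$ correlations within $\lesssim\eta\sqrt n$ of their means. With (5-5) this proves (5-1). Q.E.D.

*Proof of Theorem 2.1.* By Lemma 3.1, fix a plan with $1/D>1-\alpha$. Given a large $n$, define $N$ and $M$ as in Section 4, and put

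$$\eta=M^{-1/10},\qquad\nu=(1-4\eta^2)\,n/D .$$

Place $I$ in the middle of $[0,n)$. Take $S$ from Theorem 4.1 and $U$ from Lemma 4.2.

One has $n-|I|=4\eta^2n+O(1)$ and $NM=o(\eta^2n)$. Thus $U$ is supported in $[0,n)$, and $S\star U$ vanishes at lags exceeding $(1-\eta^2)n$ in modulus. The remaining hypotheses of Lemma 5.1 follow from (4-7) and (4-8).

Since $\eta$ tends to zero faster than any power of $1/\log n$, the resulting pair has

$$\psi_0=(1+o(1))\nu,\qquad\|u\|^2\le(1+o(1))\nu .$$

Hence $\Gamma\ge(1-o(1))/D$, which exceeds $1-\alpha$ for large $n$. By (5-1) and (4-1),

$$\max_{\ell\ne0}\frac{|\psi_\ell|}{\psi_0}\lesssim\frac{\eta}{\sqrt n}=n^{-1/2}\exp\Big(-\Big(\frac{\log2}{200}+o(1)\Big)\frac{\log n}{\log\log n}\Big).$$

Powers of $\log n$ are absorbed in the $o(1)$, and $(\log2)/200>1/300$. This proves (2-3). Q.E.D.

## 6. The detection and estimation problems in continuous time

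In [1] the signal $s(t)$ has unit energy, both it and the filter $u(t)$ are supported in $[0,T]$, and the output is $\psi(t)=\int s(\tau+t)u(\tau)\,d\tau$. The sidelobe constraint is

$$|\psi(t)|\le\varepsilon\,\psi(0),\qquad\delta\le|t|\le T. \tag{6-1}$$

The *detection* problem maximizes $\langle u,s\rangle$ subject to (6-1) and $\|u\|\le1$. The *estimation* problem maximizes $\langle\dot u,\dot s\rangle$ subject to (6-1), $\|\dot u\|\le1$, and the zero-bias condition $\langle\dot u,s\rangle=0$. Without (6-1), the optimal values are 1 and $\|\dot s\|$.

**Corollary 6.1.** Let $p$ be a real $C^2$ pulse on $\mathbb R$ with unit energy and support in $[0,1]$. Let $\alpha\in(0,1)$ and $n\ge n_0(\alpha)$, and put

$$\delta=T/n,\qquad\varepsilon=2\,n^{-1/2-1/(300\log\log n)} .$$

There are signs $s_k$ such that, for the signal

$$s(t)=T^{-1/2}\sum_{k=0}^{n-1}s_k\,p(nt/T-k), \tag{6-2}$$

both constrained problems have value at least $\sqrt{1-\alpha}$ times the unconstrained value. One filter, suitably scaled, achieves both bounds.

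*Proof.* Take the pair of Theorem 2.1, and form $u(t)$ from the $u_k$ as in (6-2). Then

$$\psi(t)=\frac1n\sum_\ell\psi_\ell\,R_p(nt/T-\ell),$$

where $R_p$ is the autocorrelation of $p$. It satisfies $|R_p|\le R_p(0)=1$ and vanishes outside $(-1,1)$. For $|t|\ge T/n$ at most two terms are nonzero, and neither has $\ell=0$. This gives (6-1).

The chips do not overlap and $\int\dot p\,p=0$. Hence $\langle\dot u,s\rangle=0$ and

$$\frac{\langle u,s\rangle}{\|u\|}=\frac{\langle\dot u,\dot s\rangle}{\|\dot u\|\,\|\dot s\|}=\sqrt\Gamma\ge\sqrt{1-\alpha}.$$

Q.E.D.

The peak-to-average power ratio of (6-2) is $\max p^2$, which can be taken arbitrarily close to 1.

## 7. Conclusion

For suitably chosen long binary codes, a filter no longer than the code brings every zero-Doppler sidelobe below the square-root level by a factor $\exp(c\log n/\log\log n)$. The loss in both the detection and the estimation criteria of [1] tends to zero. The constant $c=1/300$ has not been optimized, and the proof gives no useful estimate at practical code lengths.

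Whether a fixed power of $n$ can be gained at bounded loss is not settled here. The present method meets a recognized obstacle. If $d^2$ in (4-2) is replaced by any hopping rule $x(d)$, the rejected residues $x(d)+kd$ contain a long progression of every difference modulo $N$. A power saving by this route would require arbitrarily long such progressions inside a set of size $N^{1-c}$, contrary to the arithmetic Kakeya conjecture [9]. This is a limitation of the method, and not a lower bound for all codes.

## REFERENCES

[1] T. E. Fortmann and M. Athans, "Optimal Filter Design Subject to Output Sidelobe Constraints," Report ESL-P-473, M.I.T., February 1972.

[2] R. J. McAulay and J. R. Johnson, "Optimal Mismatched Filter Design for Radar Ranging, Detection, and Resolution," IEEE Trans. on Information Theory, IT-17, No. 6, 1971.

[3] M. H. Ackroyd and F. Ghani, "Optimum Mismatched Filters for Sidelobe Suppression," IEEE Trans. on Aerospace and Electronic Systems, AES-9, 1973, pp. 214–218.

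[4] N. Levanon, "Cross-Correlation of Long Binary Signals with Longer Mismatched Filters," IEE Proc. Radar, Sonar and Navigation, v. 152, 2005.

[5] M. S. Lehtinen, B. Damtie and T. Nygrén, "Optimal Binary Phase Codes and Sidelobe-Free Decoding Filters with Application to Incoherent Scatter Radar," Annales Geophysicae, v. 22, 2004, pp. 1623–1632.

[6] K.-U. Schmidt, "The Peak Sidelobe Level of Random Binary Sequences," Bull. London Math. Soc., v. 46, 2014; arXiv:1105.5178.

[7] Y. Kasugai, "A Square-Root Bound for the Peak Sidelobe Level of Binary Sequences," arXiv:2612.28471, 2026.

[8] OpenAI, "Asymptotically Minimal Maxima of Real Littlewood Polynomials," preprint, September 2026, github.com/openai/math.

[9] B. Green and I. Z. Ruzsa, "On the Arithmetic Kakeya Conjecture of Katz and Tao," Periodica Math. Hungarica, v. 78, 2019; arXiv:1712.02108.

[10] L. Schuchman, "Dither Signals and Their Effect on Quantization Noise," IEEE Trans. on Communication Technology, v. 12, 1964, pp. 162–165.

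[11] J.-P. Kahane, "Sur les polynômes à coefficients unimodulaires," Bull. London Math. Soc., v. 12, 1980, pp. 321–342.

[12] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[13] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
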